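# HOW MANY FACETS SEQUENTIAL LIFTING CAN MISS

Claude

*Autonomous unpublished manuscript*

We determine exactly how many facets can be lost when a fixed facet of a zero–one polytope is lifted in stages instead of all at once. Let the polytopes be full dimensional, let $k$ variables be lifted, and let $D_m$ be the number of derangements of $m$ objects. Lifting at most $r$ variables per stage, in all possible orders, misses at most $k\sum_{m=r}^{k-1}\binom{k-1}{m}D_m$ of the lifted facets. For each $k\ge2$, one knapsack polytope with $O(k^2\log k)$ variables attains this bound for every $r$. In particular, the worst-case loss of sequential lifting is $k!-k$, and the largest possible number of facets that require all $k$ variables in one stage is $kD_{k-1}\sim k!/e$. We also show that when all one-variable lifting problems are feasible, sequential lifting misses nothing if it finds at most two facets. If it finds three, it may miss $(1-o(1))k!$.

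*Key words:* Zero–One Programming, Facets, Lifting, Knapsack Polytope, Triangulations, Derangements.

## 1. Introduction

We compare the facets produced by simultaneous lifting with those produced by lifting a few variables at a time. Let $G$ be the convex hull of a set $G_I\subseteq\{0,1\}^N$. For $N'\subseteq N$, let $G(N')$ be the face of $G$ on which the variables outside $N'$ vanish. We assume throughout that $G$ and $G(N')$ are full dimensional in $\mathbb R^N$ and $\mathbb R^{N'}$, and that

$$\sum_{j\in N'}b_jx_j\le b_0 \tag{1}$$

is a facet of $G(N')$. Put $K=N\setminus N'$ and $k=|K|\ge1$. A *lifted facet* is a facet of $G$ of the form

$$\sum_{j\in N'}b_jx_j+\sum_{j\in K}c_jx_j\le b_0. \tag{2}$$

Call $S\subseteq K$ *closed* for (2) if $G(N'\cup S)$ is full dimensional and the restriction of (2) is a facet of it. Call (2) *$r$-sequential* if it has closed sets

$$\emptyset=S_0\subset S_1\subset\dots\subset S_t=K,\qquad |S_i\setminus S_{i-1}|\le r .$$

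These are the facets obtainable from (1) by lifting at most $r$ variables at a time. For $r=1$ they are the *sequential* facets of Padberg [12] and Wolsey [16].

Zemel [17] identified the lifted facets with the vertices of a polyhedron in $\mathbb R^K$. Extending a statement of Hammer, Johnson and Peled [7], he proved that they are all sequential if $k\le2$. He also gave a knapsack example with $k=4$, three sequential facets and one further facet. For minimal covers of a knapsack, Balas and Zemel [1] showed that the sequential facets are those with integer coefficients, and Hartvigsen and Zemel [8] studied the complexity of recognizing the others. Liftings that do not depend on an order are treated in [6, 13].

There is also related work on counting. A volume argument of Bárány bounds the number of facets of a 0–1 polytope by roughly the factorial of its dimension (see [9]). Castillo and Ferroni [3] recently came close to this bound by turning the $k!$ simplices of the staircase triangulation of a cube into facets. Those simplices are chains of sets, and in a lifting problem a chain gives a sequential facet. We know of no earlier sharp bound on the number of missed facets for any $k\ge3$.

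Our aim is to find this bound for all $k$ and $r$. Let $D_m$ be the number of permutations of $m$ objects without a fixed point, with $D_0=1$. For $m\ge1$, the number with exactly one fixed point is

$$E_m=mD_{m-1}=D_m-(-1)^m .$$

We show that the maximum number of liftings of (1) that are facets but are not $r$-sequential is

$$B(k,r)=\sum_{m=r+1}^{k}\binom km E_m=k!-\sum_{m=1}^{r}\binom kmE_m. \tag{3}$$

The two expressions agree because $\sum_m\binom{k-1}{m-1}D_{m-1}=(k-1)!$. Zemel's result for two variables is the case $B(2,1)=E_2=0$.

The upper bound uses the Newton number of Kouchnirenko [10] and Furuya's method of decomposing it [5]. Derangements occur in a related way in Stanley's local $h$-vectors [15]. Faces of simplices that lie in faces of the cube were counted, for another purpose, by Bliss and Su [2]. Our extremal example is built from a triangulation of the cube due to Stanley [14]; see also [11].

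Section 2 proves the upper bound (Theorem 1), and Section 3 shows that knapsack polytopes attain it (Theorem 2). Section 4 treats problems with few sequential facets (Theorem 3). We close with two examples.

## 2. The upper bound

We identify sets with their incidence vectors and write $c(M)=\sum_{j\in M}c_j$. For $M\subseteq K$, let $\pi(M)$ be the least slack of (1) over the points of $G_I$ whose support meets $K$ exactly in $M$. Put $\pi(M)=\infty$ if there is no such point. Then $\pi(\emptyset)=0$. Define

$$P(\pi)=\{c\in\mathbb R^K\mid c(M)\le\pi(M)\text{ for all }M\subseteq K\},$$

and call $M$ *tight* at $c$ if $c(M)=\pi(M)$. Theorem 2 of [17], applied to $G$ and to its faces $G(N'\cup S)$, gives the following.

*The inequality (2) is a facet of $G$ iff $c$ is a vertex of $P(\pi)$. In that case $S$ is closed iff the tight sets contained in $S$ span $\mathbb R^S$.*

We therefore also apply the words closed and $r$-sequential to vertices.

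**Theorem 1.** *Let $G$ and $G(N')$ be full dimensional, let (1) be a facet of $G(N')$, and let $1\le r\le k$. There are at most $k!$ lifted facets, and at most $B(k,r)$ of them are not $r$-sequential.*

Call a function $h:2^K\to\mathbb R$ *generic* if $h(\emptyset)=0$ and its other values are linearly independent over the rationals. We first reduce to such functions.

**Lemma 1.** *There is a generic $h$ satisfying*

$$h(M\cup M')<h(M)+h(M')\quad\text{for disjoint nonempty }M,M', \tag{4}$$

*and an injection $c\mapsto c'$ from the vertices of $P(\pi)$ to those of $P(h)$, such that every set closed for $c'$ is closed for $c$.*

**Proof.** Replace the infinite values of $\pi$ by a large number, and call the resulting polyhedron $P$. Each vertex $c$ of $P(\pi)$ is a vertex of $P$ with the same tight sets. Let $h_0(M)=\max\{x(M)\mid x\in P\}$. Then $P(h_0)=P$, and $h_0$ satisfies (4) with weak inequality.

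The normal cone of $P$ at $c$ is generated by the tight sets. These are nonnegative vectors, so the intersection of the cone with $\mathbb R^S$ is generated by the tight sets inside $S$. Thus $S$ is closed iff this intersection has dimension $|S|$. In particular, passing to $h_0$ does not change the closed sets of $c$.

For $\varepsilon>0$, choose a generic $h$ with $\varepsilon<h(M)-h_0(M)<2\varepsilon$ for all $M\neq\emptyset$. It satisfies (4). For each $c$, fix $y$ in the interior of its normal cone. Since $y\ge0$, some vertex $c'$ of $P(h)$ maximizes $y$, and $y$ is a nonnegative combination of the tight sets of $c'$.

Let $\varepsilon\to0$ along a sequence on which all these families of tight sets are constant. Then $c'$ converges to a point of $P$ at which the same sets are tight for $h_0$. This point maximizes $y$ over $P$, so it is $c$. Hence every set closed for $c'$ is closed for $c$, and the points $c'$ are distinct for small $\varepsilon$. ∎

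Let $h$ be any generic function. A *cell of $h$ on $S\subseteq K$* is an affine function $\varphi$ on $\mathbb R^S$ such that $\varphi(M)\le h(M)$ for all $M\subseteq S$, and such that the *tight* sets, where equality holds, affinely span $\mathbb R^S$. We write $S=S(\varphi)$.

An affine dependence among tight sets would give a rational relation among the values of $h$. So the tight sets are the $|S|+1$ vertices of a simplex. The *weight* $w(\varphi)$ is $|S|!$ times the volume of this simplex, and is a positive integer. On $S=\emptyset$ there is one cell, of weight 1. The simplices are the projections of the lower facets of the convex hull of the points $(M,h(M))$, $M\subseteq S$. They triangulate $[0,1]^S$, so

$$\sum_{\varphi\text{ on }S}w(\varphi)=|S|!. \tag{5}$$

A cell is *linear* if $\varphi(\emptyset)=0$. The linear cells on $K$ are the vertices of $P(h)$.

Call $T\subseteq S(\varphi)$ *closed* for $\varphi$ if the restriction of $\varphi$ to $\mathbb R^T$ is a cell. For vertices of $P(h)$ this is the earlier notion. If $n(T)$ counts the tight sets inside $T$, then $n(T)\le|T|+1$, with equality iff $T$ is closed. Also

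$$n(T\cap T')+n(T\cup T')\ge n(T)+n(T').$$

Hence *the intersection of two closed sets is closed*. The empty set is closed iff $\varphi$ is linear.

Let $V(h,U)$ be the total weight of the linear cells on $U$, and put

$$\nu(h,T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}V(h,U).$$

This is the Newton number of the union of the simplices in $[0,1]^T$ that contain the origin. The intersection property and Lemmas 2 and 3 are versions of Lemma 1.3, Corollary 1.5 and Theorem 2.3 of Furuya [5]. We include proofs for our setting.

For a cell $\varphi$ on $S$, the lifting problem that remains after $\varphi$ is described by

$$h_\varphi(W)=\min_{M\subseteq S}\,\bigl(h(M\cup W)-\varphi(M)\bigr),\qquad W\subseteq K\setminus S .$$

**Lemma 2.** *The function $h_\varphi$ is generic. For $U\subseteq K\setminus S$, the cells on $S\cup U$ that restrict to $\varphi$ are the functions $\varphi+\psi$, where $\psi$ is a linear cell of $h_\varphi$ on $U$. Moreover $w(\varphi+\psi)=w(\varphi)w(\psi)$, and if $W$ is closed for $\psi$ then $S\cup W$ is closed for $\varphi+\psi$.*

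**Proof.** Clearly $h_\varphi(\emptyset)=0$. Each $\varphi(M)$ is a rational combination of values of $h$ on subsets of $S$. It follows that for $W\ne\emptyset$ the minimum is attained at a unique set $M_W$, and that the numbers $h(M_W\cup W)-\varphi(M_W)$ are rationally independent.

An affine extension of $\varphi$ has the form $\varphi+\psi$ with $\psi$ linear on $\mathbb R^U$. It lies below $h$ iff $\psi$ lies below $h_\varphi$. Its tight sets are then those of $\varphi$, together with $M_W\cup W$ for each nonempty tight set $W$ of $\psi$. The matrix with rows $(1,M)$, $M$ tight, is therefore block triangular. This gives the description of the cells and the product formula. The last assertion follows by taking $U=W$. ∎

We shall use the following consequence three times. Let $\mathcal C$ be a family of cells of $h$, on various subsets of $K$, such that no cell has more than one restriction in $\mathcal C$. Let $F(U)$ be the total weight of the cells on $U$ that have such a restriction. By Lemma 2,

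$$F(U)=\sum_{\varphi\in\mathcal C,\ S(\varphi)\subseteq U}w(\varphi)\,V(h_\varphi,U\setminus S(\varphi)).$$

Taking alternating sums gives

$$\sum_{U\subseteq T}(-1)^{|T\setminus U|}F(U)=\sum_{\varphi\in\mathcal C,\ S(\varphi)\subseteq T}w(\varphi)\,\nu(h_\varphi,T\setminus S(\varphi)). \tag{6}$$

**Lemma 3.** *For every generic $h$ and every $T\subseteq K$, we have $\nu(h,T)\ge0$.*

**Proof.** We use induction on $|T|$, starting from $\nu(h,\emptyset)=1$. Take a large $t>0$ outside the rational span of the values of $h$. Put $g(M)=h(M)-t$ for $M\ne\emptyset$, and $g(\emptyset)=0$. Then $g$ is generic, and $g(M)>\sum_{j\in M}g(\{j\})$ whenever $|M|\ge2$. So $g$ has exactly one linear cell on each $U$, and its weight is 1.

The map $\varphi\mapsto\varphi-t$ is a weight-preserving bijection from the nonlinear cells of $h$ to the cells $\chi$ of $g$ with $\chi(\emptyset)<-t$. Applying (5) to both $h$ and $g$, we see that $V(h,U)-1$ is the total weight of the cells $\chi$ of $g$ on $U$ with

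$$-t\le\chi(\emptyset)<0 .$$

Each such cell has a least closed set, which is nonempty. Restriction and extension do not change $\chi(\emptyset)$.

Let $\mathcal C$ consist of those among these cells $\chi$ whose only closed set is $S(\chi)$. Apply (6) to $g$, with $F(U)=V(h,U)-1$. For $T\ne\emptyset$ the left side is $\nu(h,T)$, and the right side is nonnegative by induction. ∎

The next lemma connects Newton numbers with lifting in stages. Fix $r\ge1$, and let $R(h)$ be the total weight of the $r$-sequential linear cells of $h$ on its whole ground set. For an empty ground set, $R(h)=1$.

**Lemma 4.** *For every generic $h$,*

$$R(h)\ge\sum_{|T|\le r-1}\nu(h,T).$$

**Proof.** We use induction on $|K|$. For $K=\emptyset$ both sides are 1. Otherwise fix $j\in K$. Every linear cell on a set containing $j$ has a least closed set containing $j$. Let $\mathcal C$ consist of the linear cells $\varphi$ for which this set is $S(\varphi)$ itself.

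Then $F(U)=V(h,U)$ if $j\in U$, and $F(U)=0$ otherwise. For $T\ni j$, the left side of (6) is $\nu(h,T)+\nu(h,T\setminus\{j\})$. Sum over all $T\ni j$ with $|T|\le r$. Lemma 3 and the induction hypothesis give

$$\begin{aligned}
\sum_{|T|\le r-1}\nu(h,T)&\le\sum_{\varphi\in\mathcal C,\ |S(\varphi)|\le r}w(\varphi)\sum_{|W|\le r-|S(\varphi)|}\nu(h_\varphi,W)\\
&\le\sum_{\varphi\in\mathcal C,\ |S(\varphi)|\le r}w(\varphi)R(h_\varphi),
\end{aligned}$$

where the second step uses $|S(\varphi)|\ge1$. By Lemma 2, the last sum is the total weight of a set of distinct linear cells $\varphi+\psi$ on $K$. Each is $r$-sequential, with $S(\varphi)$ as its first stage. ∎

**Proof of Theorem 1.** Take $h$ from Lemma 1. It suffices to prove both bounds for the vertices of $P(h)$. The bound $k!$ follows from (5).

Suppose a cell $\varphi$ had two disjoint nonempty closed sets. Their intersection $\emptyset$ would be closed, so $\varphi$ would be linear. The two sets would contain nonempty tight sets $M$ and $M'$, and (4) would give

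$$\varphi(M\cup M')=h(M)+h(M')>h(M\cup M'),$$

which is impossible. Hence every cell on a nonempty set, linear or not, has a least nonempty closed set.

Let $\mathcal C$ consist of the cells $\varphi$ for which this set is $S(\varphi)$. By (5), $F(U)=|U|!$ for $U\ne\emptyset$, while $F(\emptyset)=0$. For $|T|=m\ge1$, the left side of (6) is therefore $D_m-(-1)^m=E_m$. Summing over $1\le|T|\le r$ and using Lemmas 3 and 4, we get

$$\begin{aligned}
\sum_{m=1}^r\binom kmE_m&=\sum_{\varphi\in\mathcal C,\ |S(\varphi)|\le r}w(\varphi)\sum_{|W|\le r-|S(\varphi)|}\nu(h_\varphi,W)\\
&\le\sum_{\varphi\in\mathcal C,\ |S(\varphi)|\le r}w(\varphi)R(h_\varphi).
\end{aligned}$$

The last sum is the total weight of a set of distinct cells on $K$, each of which is either nonlinear or $r$-sequential. By (3) and (5), the other cells on $K$ have total weight at most $B(k,r)$. They include every vertex of $P(h)$ that is not $r$-sequential, and each has weight at least 1. ∎

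**Remark.** Since $G_I$ is arbitrary, variables may be complemented. Theorem 1 thus also covers lifting from a face on which some variables are fixed at 1.

## 3. Attaining the bound

We first give a function $\pi$ for which the bound is tight, and then realize it by a knapsack. Let $K=\{1,\dots,k\}$ with $k\ge2$. Let $I$ range over the nonempty intervals of $K$, and put $C=(k+1)^4$. Define

$$\pi(\emptyset)=0,\qquad \pi(M)=C+\sum_I|M\cap I|^2\quad(M\ne\emptyset). \tag{7}$$

An *arrangement* consists of an index $i\in K$ and points $p_0,\dots,p_k$ on a circle of length 1, where $p_{i-1}=p_i$ and no other two points coincide. We identify arrangements with the same $i$ and the same cyclic order, so there are $k\cdot(k-1)!=k!$ of them.

*Arc $j$* runs counterclockwise from $p_{j-1}$ to $p_j$, and arc $i$ is the full circle. Let $y_j$ be the length of arc $j$. The points cut the circle into $k$ *gaps*. For a gap $\gamma$, let $M_\gamma\subseteq K$ be the set of arcs that cover it.

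**Lemma 5.** *For the function (7), the vertices of $P(\pi)$ correspond bijectively to the arrangements. The nonempty tight sets of a vertex are the sets $M_\gamma$ of its arrangement. For $1\le r\le k$, exactly $B(k,r)$ vertices are not $r$-sequential.*

**Proof.** *The vertices.* Fix an arrangement. Put $n_I=\lfloor y(I)\rfloor$ and

$$\rho(M)=\sum_I(|M\cap I|-n_I)(|M\cap I|-n_I-1).$$

Every term is nonnegative, and $\rho(\emptyset)<C$. Define $c$ by

$$c\cdot x=\sum_I(2n_I+1)\,x(I)+(C-\rho(\emptyset))\,x_i .$$

Writing $[\,\cdot\,]$ for the indicator of a condition, we have for $M\neq\emptyset$

$$\pi(M)-c(M)=\rho(M)+(C-\rho(\emptyset))\,[\,i\notin M\,].$$

Thus $c\in P(\pi)$. A nonempty $M$ is tight iff $i\in M$ and $|M\cap I|\in\{n_I,n_I+1\}$ for all $I$. The arcs in $I$ join up to a path of length $y(I)$, which covers each gap $n_I$ or $n_I+1$ times. So every $M_\gamma$ is tight.

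The sets $M_\gamma$ are linearly independent. Indeed, let $\sum\lambda_\gamma M_\gamma=0$. Coordinate $i$ gives $\sum\lambda_\gamma=0$, so there is a function on the $k$ points that increases by $\lambda_\gamma$ across each gap $\gamma$. Coordinate $j$ says that this function agrees at $p_{j-1}$ and $p_j$. It is therefore constant, and $\lambda=0$. Hence $c$ is a vertex.

Now let $M$ be any nonempty tight set, and put $z_v=\sum_{j\le v}(y_j-[\,j\in M\,])$ for $0\le v\le k$. Then $z_0=0$ and $z_v\equiv p_v-p_0\pmod 1$. The $z_v$ differ pairwise by less than 1, because $z_{i-1}=z_i$ and $y(I)$ is not an integer for $I\ne\{i\}$. So the $z_v$, and with them $M$, are determined by which of the $k$ points has the least value of $z$. There are thus at most $k$ nonempty tight sets, and they are the $M_\gamma$.

The average of the $M_\gamma$ is the vector of arc lengths obtained when all gaps have length $1/k$. This vector determines the arrangement. We have therefore found $k!$ distinct vertices. By Lemma 1 and (5), whose proofs apply to any function $\pi$ with $\pi(\emptyset)=0$, there are no others.

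*The closed sets.* Every $M_\gamma$ contains $i$, so every nonempty closed set does. For $J\subseteq K\setminus\{i\}$, the set $K\setminus J$ is closed iff it contains $k-|J|$ of the $M_\gamma$. Equivalently, the arcs in $J$ together cover exactly $|J|$ gaps. Call an arc *short* if it covers only one gap. We claim that $K\setminus J$ is closed iff all arcs in $J$ are short.

The arcs other than $i$ form a directed Hamiltonian path on the $k$ points. Distinct short arcs therefore cover distinct gaps, which proves one direction.

Conversely, let $J$ cover exactly $|J|\le k-1$ gaps. These gaps group the points into $k-|J|$ runs of consecutive points. The arcs in $J$ group the points into $k-|J|$ directed paths, where in both cases single points are counted. Each path lies within one run, so the two partitions coincide. Each path thus visits every point of its run while always moving forward in it. All its arcs are then short, and the claim follows.

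*The count.* Let $L$ be the set of arcs that are not short, so $i\in L$. The nonempty closed sets are exactly the supersets of $L$. Hence the vertex is $r$-sequential iff $|L|\le r$.

Fix $i$ and $J\subseteq K\setminus\{i\}$. Contracting the arcs of $J$ shows that they are all short in exactly $(k-1-|J|)!$ cyclic orders. This is also the number of permutations of $K\setminus\{i\}$ that fix $J$ pointwise. By inclusion and exclusion, $J$ is exactly the set of short arcs in $D_{k-1-|J|}$ cyclic orders. So the number of vertices with $|L|=m$ is

$$k\binom{k-1}{m-1}D_{m-1}=\binom kmE_m .$$

Summing over $m>r$ completes the proof. ∎

Every integer-valued function on $2^K$ with $\pi(\emptyset)=0$ can be written as

$$\pi(M)=\sum_{e=0}^{n-1}q_e\,[\,|M\cap A_e|\ge t_e\,], \tag{8}$$

with $n\ge1$, sets $A_e\subseteq K$, and integers $q_e$ and $1\le t_e\le|A_e|$. For instance, one may use its expansion as a multilinear polynomial. The next lemma shows that if $\pi\ge0$, then $P(\pi)$ arises from a knapsack, up to translation. As in Chen and Zhu [4], a recursively related sequence of weights is used to force the facet property.

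**Lemma 6.** *Let $k\ge2$ and let $\pi\ge0$ have the form (8). There are positive integers $b_0$, $b_j$ $(j\in N')$ and $a_j$ $(j\in K)$ such that, for*

$$G_I=\Bigl\{x\in\{0,1\}^N\Bigm|\sum_{j\in N'}b_jx_j+\sum_{j\in K}a_jx_j\le b_0\Bigr\},$$

*the polytopes $G$ and $G(N')$ are full dimensional, (1) is a facet of $G(N')$, and the least slack of (1) for each $M\subseteq K$ is $a(M)+\pi(M)$. Moreover,*

$$|N|=O\Bigl(k+n\log k+\log\bigl(2+\textstyle\sum_e|q_e|\bigr)\Bigr).$$

**Proof.** *Encoding $\pi$.* Let $\ell=\lceil\log_2k\rceil$ and $d=(\ell+1)n$. Put

$$X(M)=\sum_e2^{(\ell+1)e}\bigl(2^\ell+|M\cap A_e|-t_e\bigr).$$

Each bracket lies in $[0,2^{\ell+1})$. So $0\le X(M)<2^d$, and binary digit number $(\ell+1)e+\ell$ of $X(M)$ is 1 iff $|M\cap A_e|\ge t_e$. Also $X(M)=X(\emptyset)+\sum_{j\in M}X_j$ for suitable integers $0\le X_j<2^d$.

Let $\Lambda\ge1$ be the least power of two exceeding $2\sum|q_e|$. For $0\le v<d$, put $\delta_v=\Lambda2^v-q_e$ if $v=(\ell+1)e+\ell$, and $\delta_v=\Lambda2^v$ otherwise. These numbers are positive. Let $\sigma(X)$ be the sum of the $\delta_v$ selected by the binary digits of $X$. Then

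$$|\sigma(X)-\Lambda X|<\Lambda/2,\qquad \sigma(X(M))=\Lambda X(M)-\pi(M).$$

In particular $\sigma$ is increasing. Since $\pi\ge0$, the largest subset sum of the $\delta_v$ not exceeding $\Lambda X(M)$ is $\Lambda X(M)-\pi(M)$.

*The knapsack.* Write $H=2^{d+1}\Lambda=2^s$, and put

$$m=d+s+2k,\qquad u=mH-\Lambda X(\emptyset),\qquad f=u+H .$$

Note that $\Lambda X(M)<H/2<u$ and $\delta_v<H/2$. The items of $N'$ are:

- $m+1$ *plain* items of weight $u$;
- $d$ *code* items, of weights $u+\delta_v$;
- $m+1$ *fillers* of weight $f$;
- $s+1$ *upper* items, of weights $f+1,\ f+1,\ f+2,\ f+4,\dots,f+2^{s-1}$;
- $s$ *lower* items, of weights $f-1,\ f-2,\dots,f-2^{s-1}$.

Set $b_0=mf=(m+1)u+\Lambda X(\emptyset)$ and $a_j=2u-\Lambda X_j$. All weights are positive and at most $b_0$, so both polytopes are full dimensional. The number of items is as stated.

*The facet property.* Suppose $\beta\cdot x=\beta_0$ holds for every subset of $N'$ of weight $b_0$. Any $m$ fillers form such a subset, so each filler has coefficient $\mu=\beta_0/m$.

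Call $b_j-f$ the *deviation* of item $j$. A set of at most $m$ items with total deviation zero can be completed by fillers to weight $b_0$. Hence the numbers $\beta_j-\mu$ sum to zero on such a set.

The lower item of deviation $-1$ cancels either upper item of deviation 1. So these two upper items have a common value $\beta_j-\mu=\tau$. For $v\ge1$, the lower item of deviation $-2^v$ cancels the upper items of deviations $1,1,2,\dots,2^{v-1}$, and it also cancels the upper item of deviation $2^v$. By induction,

$$\beta_j-\mu=\tau(b_j-f) \tag{9}$$

for all upper and lower items. A plain or code item has an integer deviation in $[-H,-1]$, which is cancelled by a set of upper items. All the sets used have at most $s+2\le m$ members. So (9) holds throughout $N'$, and

$$\beta\cdot x=(\mu-\tau f)\sum_jx_j+\tau\,b\cdot x .$$

Now take the code items selected by $X(\emptyset)$, and add plain items until there are $m+1$ items. Their weight is $b_0$, since $\pi(\emptyset)=0$. Comparing this set with $m$ fillers gives $\mu=\tau f$. Thus $(\beta,\beta_0)=\tau(b,b_0)$, and (1) is a facet.

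*The slacks.* Let $M\ne\emptyset$ and $m'=m+1-2|M|$, so that $d\le m'\le m-1$. The capacity left for $N'$ is

$$b_0-a(M)=m'u+\Lambda X(M).$$

Every item weighs at least $u$, so at most $m'$ items fit. The positive deviations sum to $H$, so fewer than $m'$ items weigh at most

$$(m'-1)f+H=(m'-1)u+m'H\le m'u .$$

This is no better than $m'$ plain items. We may therefore assume that exactly $m'$ items are used.

Fillers, upper items and lower items weigh at least $u+H/2$, so only plain and code items can occur. The best such choice has weight $m'u+\Lambda X(M)-\pi(M)$. Its slack in (1) is $a(M)+\pi(M)$. ∎

**Theorem 2.** *For every $k\ge2$ there are a full dimensional knapsack polytope $G$ with $O(k^2\log k)$ variables, a set $N'$ omitting $k$ of them, and a facet (1) of $G(N')$ with the following property. There are exactly $k!$ lifted facets, and for each $1\le r\le k$ exactly $B(k,r)$ of them are not $r$-sequential.*

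**Proof.** The function (7) is $C\,[\,|M|\ge1\,]$ plus a quadratic polynomial. It has the form (8) with $O(k^2)$ terms and with coefficients bounded by a polynomial in $k$. Apply Lemma 6. The lifted facets are the vertices of $a+P(\pi)$, and translation preserves tight sets. Lemma 5 gives the counts. ∎

**Corollary 1.** *For $k\ge2$, the following maxima hold both over all problems satisfying the assumptions of Theorem 1 and over the knapsack problems among them.*

(a) *The maximum number of nonsequential lifted facets is $k!-k$.*

(b) *The maximum number of lifted facets whose only closed sets are $\emptyset$ and $K$ is $kD_{k-1}$.*

**Proof.** Take $r=1$ and $r=k-1$ in Theorems 1 and 2. ∎

**Remark.** These counts refer to one fixed facet (1). A facet missed from (1) might be a sequential lifting of another inequality. In Theorem 2, the inequality (1) is the knapsack constraint restricted to $N'$. We do not claim that cover inequalities attain the bound.

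## 4. Problems with few sequential facets

When $k\le2$ there are at most two lifting orders, and hence at most two sequential facets. If the one-variable lifting problems are feasible, the latter property alone implies that no facet is missed. One more sequential facet already allows almost the largest possible loss.

**Theorem 3.** *Let $r\ge2$.*

(a) *Under the assumptions of Theorem 1, suppose that $\pi(\{j\})<\infty$ for all $j\in K$. If at most $r$ lifted facets are $r$-sequential, then every lifted facet is $r$-sequential.*

(b) *There is $\eta=\eta(r)>0$ such that, for all large $k$, some knapsack polytope and facet (1) have exactly $r+1$ lifted facets that are $r$-sequential, and at least $(1-e^{-\eta k})\,k!$ lifted facets in all.*

**Proof.** For $S\subseteq K$, let $P_S\subseteq\mathbb R^S$ be defined by the inequalities of the lifting polyhedron with $M\subseteq S$. We use the following observation. If a vertex $c$ of $P_S$ satisfies $c\le\bar c$, where $\bar c$ is a convex combination of some points of $P_S$, then $c$ is one of those points. Indeed, $c$ is the midpoint of $\bar c$ and $2c-\bar c\in P_S$, so $c=\bar c$.

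(a) Let $c^1,\dots,c^s$, $s\le r$, be the $r$-sequential vertices, and let $c$ be any vertex. Let $|S|\le r$. The recession cone of $P_S$ is the nonpositive orthant, so $c|_S$ is dominated by a convex combination of vertices of $P_S$. Since all $\pi(\{j\})$ are finite, each of these vertices extends by sequential lifting to some $c^t$.

Consider the $k$ convex sets

$$\Bigl\{\lambda\ge0\Bigm|\sum_t\lambda_t=1,\ \sum_t\lambda_tc^t_j\ge c_j\Bigr\},\qquad j\in K .$$

We have shown that any $r$ or fewer of them meet. They lie in a space of dimension $s-1\le r-1$, so by Helly's theorem they all meet. By the observation, $c$ is one of the $c^t$.

(b) Split $K$ into intervals $K_0,\dots,K_r$ whose sizes differ by at most 1. Let $\pi$ be the function (7), and put $Q=\max_M\pi(M)$ and $\omega=(2r+1)Q$. Define

$$\pi^*(M)=\max\Bigl\{2Q|M|+\pi(M),\ \ \omega\max_t|M\cap K_t|\Bigr\}.$$

By Lemma 6 it suffices to count the vertices of $P(\pi^*)$. For $|M|\le r$, the second term attains the maximum.

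Let $v^t$ equal $\omega$ on $K_t$ and 0 elsewhere. Then $v^t\in P(\pi^*)$. It is tight on each $\{j\}$ with $j\in K_t$, and on each $\{j,j'\}$ with $j\in K_t$ and $j'\notin K_t$. So $v^t$ is a sequential vertex.

Let $c$ be any $r$-sequential vertex, with first stage $S$. For each $t$ with $S\cap K_t\neq\emptyset$, let $\alpha_t$ be the larger of 0 and $\max_{j\in S\cap K_t}c_j$. Choose one maximizing index for each positive $\alpha_t$. The inequality for the set of these indices gives $\sum\alpha_t\le\omega$. Hence $c|_S$ is dominated by a convex combination of the corresponding points $v^t|_S$, and so equals one of them.

In particular, $c_j=\omega$ for some $t$ and some $j\in K_t$. The inequalities for singletons and for pairs containing $j$ now give $c\le v^t$, so $c=v^t$. There are thus exactly $r+1$ vertices that are $r$-sequential.

Next let $c$ be a vertex of $P(\pi)$, with tight sets $M_\gamma$. Adding $2Q$ to every coordinate gives a point of $P(\pi^*)$. This point is tight on all the $M_\gamma$, and hence is a vertex, provided that

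$$(2r+1)\,|M_\gamma\cap K_t|\le2\,|M_\gamma|\qquad\text{for all }\gamma,t. \tag{10}$$

Choose $i$ uniformly, and choose the lengths $y_j$, $j\ne i$, independently and uniformly in $(0,1)$. This gives a uniformly distributed arrangement. Each $|M_\gamma\cap K_t|$ differs from $y(K_t)$ by at most 1. Fix $\varepsilon>0$. By Hoeffding's inequality, outside an event of probability exponentially small in $k$, all the numbers $|M_\gamma\cap K_t|$ are within $\varepsilon k$ of $k/(2r+2)$.

In that case the left side of (10) is at most $\bigl(\frac{2r+1}{2r+2}+(2r+1)\varepsilon\bigr)k$, and the right side is at least $(1-(2r+2)\varepsilon)k$. So (10) holds if $\varepsilon$ is small in terms of $r$. ∎

By Corollary 3 of [17], a stage of two variables can be split into two stages of one. Thus the 2-sequential facets are the sequential ones, and the case $r=2$ reads as follows.

**Corollary 2.** *Under the assumptions of Theorem 3(a), if sequential lifting yields at most two distinct facets, it yields all lifted facets. For knapsack polytopes it can yield exactly three out of $(1-o(1))\,k!$.*

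The finiteness assumption cannot be dropped: Example 2 of [17] has one lifted facet and no sequential one.

## 5. Examples

**Example 1.** For $k=3$ the bound is attained by a small system with four constraints. Write $z=x_1+\dots+x_5$, and let

$$G_I=\{x\in\{0,1\}^8\mid z+3x_j\le4\ \ (j=6,7,8),\quad 3z+4(x_6+x_7+x_8)\le12\}.$$

The inequality $z\le4$ is a facet of $G(\{1,\dots,5\})$, and $\pi(M)=3,3,4$ for $|M|=1,2,3$. Sequential lifting gives the three facets $z+3x_j\le4$. A further facet is

$$z+2x_6+x_7+x_8\le4,$$

whose nonempty tight sets are $\{6,7\}$, $\{6,8\}$ and $\{6,7,8\}$. Permuting $x_6,x_7,x_8$ gives two more. So there are $3!$ lifted facets, of which $B(3,1)=3$ are not sequential.

**Example 2.** In Lemma 5 take $k=4$, $i=1$ and $(p_0,\dots,p_4)=(0,0,\frac34,\frac12,\frac14)$. No arc is short. The nonempty tight sets are

$$\{1,2,3,4\},\quad\{1,2,3\},\quad\{1,2,4\},\quad\{1,3,4\},$$

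so only $\emptyset$ and $K$ are closed. This is one of the $E_4=8$ facets that need all four variables in one stage. Twelve others need a stage of three variables, and the remaining four are sequential. Sequential lifting thus misses 20 facets here, compared with one in the four-variable example of [17].

The first values of $B(k,r)$ are:

| $k$ | $k!$ | $r=1,2$ | $r=3$ | $r=4$ | $r=5$ |
|---|---|---|---|---|---|
| 2 | 2 | 0 | | | |
| 3 | 6 | 3 | 0 | | |
| 4 | 24 | 20 | 8 | 0 | |
| 5 | 120 | 115 | 85 | 45 | 0 |
| 6 | 720 | 714 | 654 | 534 | 264 |
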